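# The Maximal Sampling Diameter in Observer-Based Backstepping Boundary Control of a Class of Reaction-Diffusion PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how slowly the observer-based backstepping controller of $u_t=\varepsilon u_{xx}+\lambda u$ can be updated. The actuation is of Robin type with parameter $q\ge\lambda/2\varepsilon$, the input is held between updates, and the collocated measurement is continuous in time. Let $T^*$ be the supremum of the diameters for which all sampling schedules give uniform exponential stability in $L^2$. For $\lambda/\varepsilon\le25$, we determine $T^*$ exactly: it is the first root of an explicit scalar equation, and periodic sampling is the worst case. For $\lambda/\varepsilon\ge25$, we determine its order, uniformly in $q$: $\varepsilon/(2\lambda^2)\le T^*<25\pi\varepsilon/\lambda^2$. When $\lambda/\varepsilon$ and $q\varepsilon/\lambda$ are both large, $\lambda^2T^*/\varepsilon$ lies between $2.6$ and $3.3$. The earlier small-gain guarantee for this controller is exponentially small in $\sqrt{\lambda/\varepsilon}$. In the published example it gives about $8\times10^{-4}$ s, whereas $T^*\approx0.286$ s.

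## 1 Introduction

A digital controller changes its output only at isolated instants, and on a shared network these instants are rarely evenly spaced. The designer therefore needs the largest gap between updates that the loop tolerates under every schedule. This number is hard to find even for ODEs, because stability under each constant period need not imply stability when the period varies [2].

For infinite-dimensional systems, conditions under which fast periodic sampling preserves stability are given in [3]. Aperiodic emulation of boundary state feedback for parabolic PDEs is justified in [4] by small-gain arguments. Matrix inequalities give sufficient sampling bounds for finite-dimensional controllers in [5,6,7], and [8] adapts the feedback to a given period. Event-triggered and self-triggered backstepping is developed in [9,10], and [11] treats observer-based event-triggering with bounded input and output operators. The recent work [12] characterizes the stability of impulsive systems by the existence of Lyapunov functionals, and applies this to a periodically sampled reaction-diffusion equation. To our knowledge, none of these works determines the maximal diameter for a backstepping controller, or its order in the plant parameters.

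The closest work is that of Rathnayake, Diagne and Karafyllis [1]. Their Theorem 1 shows that, for $q>\lambda/2\varepsilon$ and $H^1$ initial data, the emulated observer-based controller is exponentially stabilizing if the sampling diameter is small enough. They point out that their bound is conservative. In fact, it decays exponentially in $\sqrt{\lambda/\varepsilon}$ (Remark 2).

This paper keeps the plant, observer and gain of [1], and allows $L^2$ initial data and $q\ge\lambda/2\varepsilon$. We prove a necessary condition and a sufficient condition on the diameter. They coincide under a sign condition that holds whenever $\lambda/\varepsilon\le25$. For $\lambda/\varepsilon\ge25$, we show that the maximal diameter has order $\varepsilon/\lambda^2$, although the number of unstable modes grows without bound. When the sign condition fails, we do not determine the exact value.

Three ingredients are borrowed. The function $\Phi$ below is the square-wave response behind Tsypkin's locus for relay systems [13]. The sign condition gives the loop the structure of a relaxation system [14]. Lemma 4 is a modal version of the small-gain method of [1,4]. The main new step is to test an arbitrary trajectory against the square-wave response (Lemma 2). This bounds the holding error with the sharp constant when the sign condition holds.

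Section 2 describes the closed loop and its modal form. Section 3 contains the estimates and the main result. Section 4 revisits the example of [1], and Section 5 concludes.

*Notation:* $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the norm and inner product of $L^2(0,1)$, and $u[t]=u(\cdot,t)$. $I_1$ is the modified Bessel function, and $y_-=\max(-y,0)$. Sums over $n$ run over the positive integers, and sums over $m$ over the odd positive integers. The letter $C$ denotes constants that do not depend on the schedule or the initial data.

## 2 Observer-based backstepping boundary control and emulation

Consider the plant
$$u_t=\varepsilon u_{xx}+\lambda u,\qquad u(0,t)=0,\qquad u_x(1,t)+qu(1,t)=U(t),\tag{1}$$
with measured output $u(1,t)$.

**Assumption 1.** $\varepsilon,\lambda>0$ and $q\ge\lambda/2\varepsilon$.

Replacing $t$ by $\varepsilon t$ and $\lambda$ by $\lambda/\varepsilon$, we take $\varepsilon=1$ from now on. For general $\varepsilon$, replace $\lambda$ by $\lambda/\varepsilon$ in the results and divide all sampling times by $\varepsilon$.

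Put $r=q-\lambda/2\ge0$. The kernel [15] and the gains of [1] are
$$K(x,y)=-\lambda y\frac{I_1\big(\sqrt{\lambda(x^2-y^2)}\big)}{\sqrt{\lambda(x^2-y^2)}},$$
$$k(y)=rK(1,y)+K_x(1,y),\qquad p_1(y)=-qK(1,y)-K_x(1,y).$$
With $\tilde u=u-\hat u$, the observer is
$$\hat u_t=\hat u_{xx}+\lambda\hat u+p_1(x)\tilde u(1,t),\quad \hat u(0,t)=0,\quad \hat u_x(1,t)+q\hat u(1,t)=U(t)+\tfrac\lambda2\tilde u(1,t).\tag{2}$$
The error $\tilde u$ does not depend on $U$. By [1, Proposition 1], there is $\sigma_0>0$ such that
$$\|\tilde u[t]\|\le Ce^{-\sigma_0t}\|\tilde u[0]\|.\tag{3}$$

The map $(\mathcal Kf)(x)=f(x)-\int_0^xK(x,y)f(y)dy$ is an isomorphism of $L^2(0,1)$. The kernel satisfies $K_{xx}-K_{yy}=\lambda K$, $K(x,0)=0$ and $K(x,x)=-\lambda x/2$. Hence, if $f\in C^2([0,1])$ and $f(0)=0$, then $F=\mathcal Kf$ satisfies $F(0)=0$, $F'(0)=f'(0)$ and
$$F''=\mathcal K(f''+\lambda f),\qquad F'(1)+rF(1)=f'(1)+qf(1)-\langle k,f\rangle.\tag{4}$$

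### 2.1 Emulation and admissible diameters

A *schedule* is a sequence $0=t_0<t_1<\cdots$ tending to infinity. Its *diameter* is the supremum of $\tau_j=t_{j+1}-t_j$. No lower bound on $\tau_j$ is imposed. The applied input is
$$U(t)=\langle k,\hat u[t_j]\rangle,\qquad t\in[t_j,t_{j+1}).\tag{5}$$

**Definition 1.** A number $T>0$ is *admissible* if there are $M,\sigma>0$ such that
$$\|u[t]\|+\|\hat u[t]\|\le Me^{-\sigma t}N_0,\qquad N_0:=\|u[0]\|+\|\hat u[0]\|,$$
for all $t\ge0$, all $u[0],\hat u[0]\in L^2(0,1)$ and all schedules of diameter at most $T$. The *maximal sampling diameter* $T^*$ is the supremum of the admissible numbers.

### 2.2 Well-posedness and modal form

For every schedule and all $L^2$ data, (1), (2), (5) has a unique solution in $C^0(\mathbb R_+;L^2(0,1))$, which is classical between sampling times [1, Corollary 1].

Let $\nu_n\in[(n-\frac12)\pi,n\pi)$ solve $\nu\cos\nu+r\sin\nu=0$, and put $\mu_n=\nu_n^2$. The functions $\phi_n(x)=\sin(\nu_nx)/\sin\nu_n$ form an orthogonal basis of $L^2(0,1)$, with $\|\phi_n\|^2=(\mu_n+r^2+r)/(2\mu_n)$.

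Unlike [1], we transform the state of the plant instead of that of the observer. Set $w_n(t)=\langle\mathcal Ku[t],\phi_n\rangle$. The $\ell^2$ norm of $w=(w_n)$ is equivalent to $\|u\|$, so there is a unique $(c_n)\in\ell^2$ with
$$\langle k,f\rangle=-\sum_nc_n\langle\mathcal Kf,\phi_n\rangle\qquad\text{for all }f\in L^2(0,1).$$
By (4), the holding error $d(t)=U(t)-\langle k,u[t]\rangle$ and the modes satisfy
$$\dot w_n=-\mu_nw_n+d,\qquad d=U+\sum_nc_nw_n.\tag{6}$$
A solution of (6) means a continuous $\ell^2$-valued solution. It is determined by $U$ and $w(0)$, since $d$ solves a Volterra equation with the integrable kernel $\sum_nc_ne^{-\mu_nt}$. By (3) and (5),
$$f_j:=d(t_j^+)=-\langle k,\tilde u[t_j]\rangle,\qquad |f_j|\le CN_0e^{-\sigma_0t_j}.\tag{7}$$

To prove that $T$ is admissible, it suffices to find $\sigma\in(0,\min(\mu_1,\sigma_0))$ such that
$$\int_0^\infty e^{2\sigma t}d^2(t)dt\le CN_0^2\tag{8}$$
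for all schedules of diameter at most $T$. Indeed, (6) and (8) give $e^{\sigma t}|w_n(t)|\le|w_n(0)|+CN_0(\mu_n-\sigma)^{-1/2}$. The right side is square summable, and (3) then bounds $\hat u$.

## 3 Observer-based sampled-data boundary control

The main result is Theorem 1. It rests on Lemmas 1–5 and uses the following quantities.

**Definition 2.** Let
$$\Delta_\theta(s)=\cosh\sqrt s+\theta\frac{\sinh\sqrt s}{\sqrt s},\qquad R(s)=\frac{\Delta_r(s)}{\Delta_q(s-\lambda)},$$
$$\Phi(\tau)=-\frac4\pi\sum_m\frac1m\operatorname{Im}R\Big(\frac{i\pi m}\tau\Big),\qquad T_0=\inf\{\tau>0:\Phi(\tau)=1\},\tag{9}$$
with $\Phi(0)=0$ and $\inf\emptyset=\infty$. Further, let
$$\beta=\sum_n(c_n)_-,\qquad a(T)=\max_{0\le\tau\le T}\Phi(\tau),\qquad b(T)=\sup_{\omega\ge\pi/T}|R(i\omega)|,$$
$$\Lambda(T)=a(T)+\big(1+(1+b(T))^2\big)\beta T.\tag{10}$$

For $\theta\ge0$, the zeros of $\Delta_\theta$ are Sturm–Liouville eigenvalues and hence real. Lemma 1 gives $R(i\omega)-1=O(1/\omega)$ as $\omega\to\infty$. Thus $\Phi$ is continuous on $[0,\infty)$ and $T_0>0$.

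**Lemma 1.** *With $\nu=\nu_n$, $\xi=\sqrt{\nu^2+\lambda}$ and $\delta=\xi-\nu$,*
$$\frac1{R(s)}=1-\sum_n\frac{c_n}{s+\mu_n},\qquad c_n=\frac{2\nu^2\big[(\nu\xi+qr)\sin\delta-(q\nu-r\xi)\cos\delta\big]}{\xi(\nu^2+r^2+r)}.\tag{11}$$
*Moreover:*

*(a) $\sup_n\mu_n|c_n|<\infty$ and $|c_n|\le5\lambda/4$;*

*(b) $c_n<0$ only if $\nu_n<\lambda/\pi$;*

*(c) $\beta=0$ if $\lambda\le25$.*

*Proof:* For $s>\lambda$, take $f(x)=\sinh(x\sqrt{s-\lambda})/\sqrt{s-\lambda}$ in (4). Then $F(x)=\sinh(x\sqrt s)/\sqrt s$ and $\langle F,\phi_n\rangle=\Delta_r(s)/(s+\mu_n)$. The boundary identity in (4) is the first formula in (11), which extends to complex $s$ by analyticity.

Taking residues gives $c_n=-\Delta_q(-\xi^2)/\Delta_r'(-\nu^2)$. Since $\cos\nu=-r\sin\nu/\nu$,
$$\Delta_r'(-\nu^2)=\frac{(\nu^2+r^2+r)\sin\nu}{2\nu^3},\qquad \Delta_q(-\xi^2)=\sin\nu\Big[\Big(\frac q\xi-\frac r\nu\Big)\cos\delta-\Big(1+\frac{qr}{\nu\xi}\Big)\sin\delta\Big].$$
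This proves the second formula.

(a) We have $\lambda=\delta(\nu+\xi)$ and $q\nu-r\xi=\lambda\nu/2-r\delta$. As $n\to\infty$, the bracket in (11) is therefore $\nu\delta^2/2+O(1/\nu)=O(1/\nu)$. Hence $c_n=O(\nu^{-2})$.

For the uniform bound, rewrite (11) as
$$(\nu^2+r^2+r)c_n=2\nu\delta\Big[\Big(\nu^2+\frac{r^2\nu}\xi\Big)\frac{\sin\delta}\delta+\frac{r\nu}\xi\cos\delta\Big]+\frac{\lambda\nu}\xi\,\nu(r\sin\delta-\nu\cos\delta).\tag{12}$$
Here $2\nu\delta\le\lambda$, $\nu<\xi$ and $-\frac14\le\sin\delta/\delta\le|\cos(\delta/2)|$. With $\psi=\arctan(r/\nu)$,
$$\frac{\nu(r\sin\delta-\nu\cos\delta)}{\nu^2+r^2}=-\frac{\cos\delta+\cos(2\psi+\delta)}2\in\big[-1,\sin^2(\delta/2)\big].$$
Since $|\cos y|+\sin^2y\le5/4$, the modulus of (12) is at most $\lambda[\frac54(\nu^2+r^2)+r]$.

(b) The bracket in (11) is a positive multiple of $\sin\chi$, where
$$\chi=\delta+\arctan\frac r\nu-\arctan\frac q\xi=\xi+\arctan\frac\xi q-n\pi.$$
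Fix $r$ and vary $\lambda$, with $q=r+\lambda/2$. Then $\chi=0$ at $\lambda=0$, and $\partial_\lambda\chi=(q^2+q)/(2\xi(q^2+\xi^2))$. So $\chi$ increases with $\lambda$, and
$$0\le\chi\le\frac\lambda{2\nu}\Big(1+\frac1{2\nu}\Big)\le\frac\lambda\nu.\tag{13}$$
A negative $c_n$ requires $\chi>\pi$, which proves (b).

(c) By monotonicity, it suffices to show $\chi<\pi$ at $\lambda=25$. For $n\ge2$, we have $\nu\ge3\pi/2$, and (13) gives $\chi<2.94$. For $n=1$, use $\chi+\pi\le\xi(1+1/q)$. If $r\ge4$, then $\xi<5.91$ and $q\ge16.5$. If $r\le4$, then $\nu<2.6$, $\xi<5.64$ and $q\ge12.5$. In both cases $\xi(1+1/q)<6.27<2\pi$. ∎

For sequences $y$ and $y'$, write
$$[y,y']=\sum_nc_ny_ny_n',\qquad |y|_\pm^2=\sum_{\pm c_n>0}|c_n|y_n^2,\qquad |y|_c^2=|y|_+^2+|y|_-^2.$$
Consider a solution of (6) on $[0,\tau]$ with constant $U$. Squaring $\dot w_n+\mu_nw_n=d$ and integrating gives $\int_0^\tau\dot w_n^2\le\mu_nw_n^2(0)+\int_0^\tau d^2$. By Lemma 1(a), $\int_0^\tau|\dot w|_c^2<\infty$. Consequently $\dot d=\sum_nc_n\dot w_n$ in $L^2(0,\tau)$, and $\dot w_n\in H^1(0,\tau)$.

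**Lemma 2.** *For each $\tau>0$, system (6) with $U=1$ has a solution $v$ on $[0,\tau]$, with holding error $d^\tau$, such that*
$$v(\tau)=-v(0),\quad d^\tau(0)=1-\Phi(\tau),\quad d^\tau(\tau)=1+\Phi(\tau),\quad \int_0^\tau\dot v_n^2\le\tau b^2(\tau).\tag{14}$$
*Every solution $w$ of (6) on $[0,\tau]$ with constant $U$ satisfies*
$$d(\tau)-d(0)=\int_0^\tau[\dot w,\dot v]\,dt.\tag{15}$$
*In particular, $\int_0^\tau[\dot v,\dot v]\,dt=2\Phi(\tau)$.*

*Proof:* Put $\omega_m=\pi m/\tau$ and define
$$v_n(t)=\frac4\pi\sum_m\frac1m\operatorname{Im}\frac{R(i\omega_m)e^{i\omega_mt}}{\mu_n+i\omega_m},\qquad d^\tau(t)=1+\frac4\pi\sum_m\frac1m\operatorname{Im}\big[(R(i\omega_m)-1)e^{i\omega_mt}\big].$$
Both series converge uniformly. Since $\frac4\pi\sum_m\sin(\omega_mt)/m=1$ on $(0,\tau)$, we have $\dot v_n+\mu_nv_n=d^\tau$ there. Also $v_n(\tau)=-v_n(0)$, so $|v_n|\le\max|d^\tau|/\mu_n$ and $v$ is continuous in $\ell^2$. Formula (11) gives $\sum_nc_nv_n=d^\tau-1$. The endpoint values of $d^\tau$ follow from (9), and the last bound in (14) follows from Parseval's identity.

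To prove (15), differentiate (6) in time to obtain
$$(\partial_t-\partial_s)\big(\dot w_n(t)\dot v_n(s)\big)=\dot d(t)\dot v_n(s)-\dot w_n(t)\dot d^\tau(s)=:G_n(t,s).$$
We have $\sum_nc_nG_n=0$ in $L^1((0,\tau)^2)$. Integrate $G_n$ along the lines $t+s=\text{const}$ over the triangles
$$\Omega_1=\{0\le s\le t,\ t+s\le\tau\},\qquad \Omega_2=\{t\le s\le\tau,\ t+s\ge\tau\}.$$
This gives
$$\iint_{\Omega_1}G_n-\iint_{\Omega_2}G_n=\big(\dot v_n(0)+\dot v_n(\tau)\big)\int_0^\tau\dot w_n-2\int_0^\tau\dot w_n\dot v_n.$$
By (14), $\dot v_n(0)+\dot v_n(\tau)=d^\tau(0)+d^\tau(\tau)=2$ for every $n$. Multiplying by $c_n$ and summing yields (15). The last claim is the case $w=v$. ∎

**Lemma 3.** *If $\Lambda(T)<1$, then $T$ is admissible.*

*Proof:* Write $a=a(T)$, $b=b(T)$ and $B=\sum_n|c_n|$. We use the functional
$$V=\sum_n|c_n|\mu_nw_n^2.$$
It need not be coercive, but $V(0)\le CN_0^2$ by Lemma 1(a). Fix a sampling interval $[t_j,t_{j+1}]$, and extend $d$ continuously to its endpoints. With all integrals taken over this interval, put
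$$X^2=2\int|\dot w|_+^2,\qquad Y^2=2\int|\dot w|_-^2,\qquad E_j=X^2+Y^2.$$

*Step 1: the holding error.* Let $\rho_-^2=b^2\beta T/2$ and $\rho_+^2=a+\rho_-^2$. For $\tau\le T$, Lemma 2 gives
$$\tfrac12\int_0^\tau|\dot v|_-^2\le\rho_-^2,\qquad \tfrac12\int_0^\tau|\dot v|_+^2=\Phi(\tau)+\tfrac12\int_0^\tau|\dot v|_-^2\le\rho_+^2.$$
Apply (15) on $[t_j,t]$, and use the Cauchy–Schwarz inequality on each sign class. Then
$$|d(t)-f_j|\le D:=\rho_+X+\rho_-Y,\qquad t\in[t_j,t_{j+1}].\tag{16}$$

*Step 2: decrease of $V$.* From (6),
$$\dot V=-2|\dot w|_c^2+2d\sum_n|c_n|\dot w_n,\qquad \sum_n|c_n|\dot w_n=\dot d+2\sum_{c_n<0}|c_n|\dot w_n.$$
Split $d=(d-f_j)+f_j$, integrate, and use (16). With $\kappa=\sqrt{2\beta T}$,
$$V(t_{j+1})-V(t_j)\le-\big(E_j-D^2-2\kappa DY\big)+|f_j|\sqrt{2B\tau_jE_j}.$$
Let $Z=Y-\kappa D$. Since $\rho_-\kappa=b\beta T$,
$$E_j-D^2-2\kappa DY=X^2+Z^2-(1+2\beta T)D^2,\qquad (1-b\beta T)D=\rho_+X+\rho_-Z.$$
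The hypothesis $\Lambda(T)<1$ reads
$$\rho_+^2+\rho_-^2=a+b^2\beta T<1-(2+2b)\beta T.$$
It implies $b\beta T<1$ and
$$(1+2\beta T)(\rho_+^2+\rho_-^2)<1-2b\beta T\le(1-b\beta T)^2.$$
By the Cauchy–Schwarz inequality, $E_j-D^2-2\kappa DY$ is at least a positive multiple of $X^2+Z^2$. Since $Y$ is a linear function of $(X,Z)$, it is also at least a positive multiple of $E_j$. Young's inequality then gives $\gamma>0$, independent of the schedule, such that
$$V(t_{j+1})-V(t_j)\le-2\gamma E_j+C\tau_jf_j^2.\tag{17}$$

*Step 3: exponential decay.* By (16),
$$\int d^2\le C(E_j+\tau_jf_j^2).\tag{18}$$
From (6) we also have $V\le2(|\dot w|_c^2+Bd^2)/\mu_1$ and $|\dot V|\le3|\dot w|_c^2+Bd^2$. Therefore
$$\tau_jV(t_j)\le\int V+T\int|\dot V|\le C(E_j+\tau_jf_j^2).$$
Combining this with (17), we find for small $\sigma>0$ that
$$V(t_{j+1})\le e^{-2\sigma\tau_j}V(t_j)-\gamma E_j+C\tau_jf_j^2.$$
Multiply by $e^{2\sigma t_{j+1}}$, sum over $j$, and use (7) with $\sigma<\sigma_0$. We obtain
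$$\sum_je^{2\sigma t_{j+1}}(E_j+\tau_jf_j^2)\le CN_0^2.$$
Together with (18), this is (8). ∎

**Lemma 4.** *$T=1/(2\lambda^2)$ is admissible.*

*Proof:* Let $0<\sigma<\min(\mu_1,\sigma_0)$ and $S(t)=\sup_{s\le t}e^{\sigma s}|d(s)|$. For $t\in[t_j,t_{j+1})$, variation of constants gives
$$|w_n(t_j)|\le e^{-\sigma t_j}\Big(|w_n(0)|+\frac{S(t)}{\mu_n-\sigma}\Big),$$
$$|w_n(t)-w_n(t_j)|\le(1-e^{-\mu_nT})\Big(|w_n(t_j)|+\frac{e^{-\sigma t_j}S(t)}{\mu_n}\Big).$$
Since $d(t)=f_j+\sum_nc_n(w_n(t)-w_n(t_j))$, it follows that
$$S(t)\le CN_0+\Psi_\sigma(T)S(t),\qquad \Psi_\sigma(T)=2e^{\sigma T}\sum_n|c_n|\frac{1-e^{-\mu_nT}}{\mu_n-\sigma}.$$
If $\Psi_0(T)<1$, then $S\le CN_0$ for small $\sigma$, and (8) holds with $\sigma/2$.

By Poisson summation,
$$\sum_ne^{-\mu_nt}\le\sum_ne^{-(n-1/2)^2\pi^2t}=\frac1{2\sqrt{\pi t}}\sum_{j\in\mathbb Z}(-1)^je^{-j^2/t}\le\frac1{2\sqrt{\pi t}}.$$
Integrating over $(0,T)$ and using Lemma 1(a), we get $\Psi_0(T)\le\frac52\lambda\sqrt{T/\pi}$. At $T=1/(2\lambda^2)$, this bound equals $5/(2\sqrt{2\pi})<1$. ∎

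**Lemma 5.** *(a) If $\lambda\ge25$, then $T_0<25\pi/\lambda^2$.*

*(b) There is $L>0$ such that $\Lambda(2.6/\lambda^2)<1<\Phi(3.3/\lambda^2)$ whenever $\lambda\ge L$ and $q\ge L\lambda$.*

*Proof:* For $\operatorname{Im}s>0$ and $0<l\le\lambda$, put $\theta=r+l/2$ and $z=\sqrt{s-l}$. Direct differentiation gives
$$\frac d{dl}\Delta_{r+l/2}(s-l)=-\theta\,\frac{z\cosh z-\sinh z}{2z^3}.$$
Dividing by $\Delta_\theta(z^2)$ and integrating in $l$, we obtain
$$R(s)=\exp\int_0^\lambda\frac{dl}{2\zeta},\qquad \zeta=p+\frac{z^2+p}\theta,\qquad p=\frac{z^2}{z\coth z-1}.\tag{19}$$
Since $1/p=\sum_n2/(z^2+n^2\pi^2)$, both $p$ and $\zeta$ have positive imaginary part. Thus $H(s)=-\int_0^\lambda dl/(2\zeta)$ maps the upper half-plane into itself. Put $\vartheta(\omega)=\operatorname{Im}H(i\omega)$, so that $R(i\omega)=|R(i\omega)|e^{-i\vartheta(\omega)}$. The Herglotz representation
$$\vartheta(\omega)=A\omega+\int\frac{\omega\,d\varrho(y)}{y^2+\omega^2},\qquad A\ge0,\quad\varrho\ge0,$$
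shows that $\omega\vartheta(\omega)$ is nondecreasing.

Now let $s=i\omega$ with $\omega\ge\lambda\ge25$, and write $z=x+iy$. Since $l\le\omega$,
$$|z|\ge\sqrt\omega\ge5,\qquad x\ge0.455\sqrt\omega\ge2.275,\qquad |z|\le2.62x,\qquad \frac y{|z|^2}\ge\frac1{\sqrt{2\omega}}.$$
The number $\eta=\coth z-1$ satisfies $|\eta|\le2/(e^{2x}-1)$. Hence $|\eta|<0.0214$, $|z\eta|<0.13$ and $|z^2\eta|<0.76$. It follows that
$$|p-z-1|=\Big|\frac{1-z(z+1)\eta}{z-1+z\eta}\Big|<\frac12,\tag{20}$$
$$-\operatorname{Im}\frac1p=-\operatorname{Im}\Big(\frac{1+\eta}z-\frac1{z^2}\Big)\ge\frac{0.7071-0.0214-0.2}{\sqrt\omega}>\frac1{2.06\sqrt\omega}.\tag{21}$$
In particular, $\operatorname{Re}p>2$ and $\operatorname{Im}\zeta\ge\operatorname{Im}p\ge\sqrt\omega/2$. Also
$$\zeta=\Big(p-\frac l\theta\Big)+\frac{i\omega+p}\theta,\qquad 0<\frac l\theta\le2,\tag{22}$$
so $\operatorname{Re}\zeta>0$. Consequently,
$$|R(i\omega)|\ge1,\qquad |H(i\omega)|\le\lambda/\sqrt\omega\qquad(\omega\ge\lambda\ge25).\tag{23}$$

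(a) On the upper half-plane, $h(\zeta)=|\zeta|^2/\operatorname{Im}\zeta$ is convex and positively homogeneous, hence subadditive. By (21), $h(p)\le2.06\sqrt\omega\le0.412\,\omega$. Since $0<\operatorname{Re}p-l/\theta<\operatorname{Re}p$, (22) gives
$$h(\zeta)\le h(p)+\frac2l\big(\omega+h(p)\big)\le2.06\sqrt\omega+2.824\,\frac\omega l.$$
Take $\omega=\lambda^2/25\ge\lambda$ and substitute $l=\lambda t$. Then
$$\vartheta(\lambda^2/25)=\int_0^\lambda\frac{dl}{2h(\zeta)}\ge\int_0^1\frac{t\,dt}{0.824t+0.226}>0.702.$$
By (23), $\vartheta(\omega)\to0$ as $\omega\to\infty$. Let $\omega_*>\lambda^2/25$ be the largest frequency at which $\vartheta=0.7$. Then $0.7/m\le\vartheta(m\omega_*)\le0.7$ for all $m$. Using (23) and the concavity of the sine,
$$\Phi\Big(\frac\pi{\omega_*}\Big)\ge\frac4\pi\sum_m\frac{\sin0.7}{m^2}=\frac\pi2\sin0.7>1.$$
Hence $T_0<\pi/\omega_*<25\pi/\lambda^2$.

(b) Consider any sequence of parameters with $\lambda\to\infty$ and $r/\lambda\to\infty$. It suffices to prove the two inequalities eventually along it.

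At $s=i\lambda^2\omega$, (19) and (20) give $\zeta/\lambda\to\sqrt{i\omega}$, uniformly in $l$ and locally uniformly in $\omega>0$. Thus $R(i\lambda^2\omega)\to\exp(1/(2\sqrt{i\omega}))$. Since (23) controls the large frequencies, we obtain $b(t/\lambda^2)\to e^\alpha$ and
$$\Phi(t/\lambda^2)\to\Phi_\infty(t)=\frac4\pi\sum_m\frac1me^{\alpha/\sqrt m}\sin\frac\alpha{\sqrt m},\qquad \alpha=\sqrt{\frac t{8\pi}}.$$
The latter convergence is uniform for bounded $t$. For $0\le y\le0.37$, the function $e^y\sin y$ is increasing and lies between $y+y^2+0.3y^3$ and $y+y^2+y^3/3$. To four decimals, the sums of $m^{-3/2}$, $m^{-2}$ and $m^{-5/2}$ are $1.6888$, $1.2337$ and $1.1043$. It follows that
$$\Phi_\infty(3.3)>1.005,\qquad \max_{t\le2.6}\Phi_\infty(t)<0.87,\qquad \lim b(2.6/\lambda^2)<1.38.$$

It remains to estimate $\beta$. By Lemma 1(b), only indices with $x_n:=\nu_n/\lambda<1/\pi$ contribute. Uniformly over these indices, $\nu_n=n\pi+o(1)$, and (12) gives
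$$\frac{c_n}\lambda=2x_n\frac{\nu_n}\xi\sin\delta+o(1)=2x_n\sin\frac1{2x_n}+o(1).$$
Passing to the limit in the Riemann sum,
$$\frac\beta{\lambda^2}\to\frac1{2\pi}\int_\pi^\infty\frac{(\sin y)_-}{y^3}dy\le\frac1{2\pi}\sum_n\frac1{(n\pi)^3}<0.0062.$$
Here we bounded $y^{-3}$ by its chord on each interval where $\sin y<0$. Therefore
$$\limsup\Lambda(2.6/\lambda^2)<0.87+(1+2.38^2)(0.0062)(2.6)<0.98.\qquad∎$$

We can now state the main result.

**Theorem 1.** *Consider the closed loop (1), (2), (5) with $\varepsilon=1$, $\lambda>0$ and $q\ge\lambda/2$. Let $T_0$, $\beta$ and $\Lambda$ be as in Definition 2.*

1. *Every $T$ with $\Lambda(T)<1$ is admissible, and no $T\ge T_0$ is admissible. If $T_0<\infty$, the periodic schedule $t_j=jT_0$ admits a nonzero solution with $\hat u=u$ and $u[t+T_0]=-u[t]$.*
2. *If $\beta=0$, and in particular if $\lambda\le25$, then*
$$T\text{ is admissible}\iff T<T_0.$$
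3. *$T^*\ge1/(2\lambda^2)$ for all $\lambda>0$. If $\lambda\ge25$, then*
$$\frac1{2\lambda^2}\le T^*<\frac{25\pi}{\lambda^2}.$$
4. *There is $L>0$ such that $2.6\le\lambda^2T^*\le3.3$ whenever $\lambda\ge L$ and $q\ge L\lambda$.*

*Proof:* The sufficient condition in item 1 is Lemma 3. Suppose that $T_0<\infty$, so that $\Phi(T_0)=1$. Let $v$ be the solution from Lemma 2 with $\tau=T_0$, and choose $u[0]=\hat u[0]$ with modal coordinates $v(0)$. Then $\tilde u\equiv0$, and (5) and (14) give
$$U(0)=-\sum_nc_nv_n(0)=1-d^{T_0}(0)=1.$$
In particular, $u[0]\ne0$. By uniqueness, $w=v$ on $[0,T_0]$, so $u[T_0]=-u[0]$. By linearity, the same motion repeats with alternating sign. This solution does not decay, and its schedule has diameter at most $T$ for every $T\ge T_0$. This proves item 1.

If $\beta=0$, then $\Lambda(T)=\max_{[0,T]}\Phi$, which is less than $1$ exactly when $T<T_0$. Together with Lemma 1(c), this proves item 2. Item 3 follows from item 1 and Lemmas 4 and 5(a). Item 4 follows from item 1 and Lemma 5(b). ∎

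**Remark 1.** The estimate in [1, Theorem 1] also contains $\|\tilde u_x[t]\|$, for $H^1$ data. The error does not depend on the schedule, so the bound on this term obtained in [1] can be added to ours for every admissible $T$. The non-decaying solution above has $\tilde u=0$ and a smooth initial profile. Hence the same thresholds apply in the norm used in [1].

**Remark 2.** In the notation of [1], the condition $\gamma_1(T)>0$ imposed there requires
$$2C_1\tilde L\|k-h\|<1,\qquad C_1\tilde LT\|k\|\sum_{n\le N}|k_n\phi_{q,n}(1)|<1.$$
Here $h$ is a truncated eigenfunction expansion of $k$, and $C_1\tilde L\ge1/(\sqrt3(1+r))$. For large $\lambda$ and an absolute constant $c>0$, the Bessel formula on $[\frac14,\frac12]$ gives $\|k\|\ge c(1+r)e^{0.8\sqrt\lambda}$. The first inequality then forces $\|h\|\ge\|k\|/2$. Since $|\phi_{q,n}(1)|\ge c/(1+q)$, the second forces $T=O(e^{-\sqrt\lambda})$, uniformly in $q$. Item 3 replaces this by the true order $\lambda^{-2}$.

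**Remark 3.** The observer enters the proofs only through (3). Theorem 1 therefore holds for any well-posed observer whose error satisfies (3) regardless of the input, wherever the sensor is placed.

## 4 Numerical example

The example of [1] has $\varepsilon=1$, $\lambda=10$ and $q=5.1$. Its plant is unstable, and the largest diameter certified there is about $8\times10^{-4}$ s. The general lower bound in item 3 already gives $5\times10^{-3}$ s.

Since $\lambda\le25$, item 2 gives $T^*=T_0$. To evaluate it, expand $R(s)=1+\sum_ng_n/(s+\ell_n)$ over the open-loop poles. Summing (9) term by term gives
$$\Phi(\tau)=\sum_ng_n\frac{\tanh(\ell_n\tau/2)}{\ell_n}.$$
Numerically, $(\ell_1,\ell_2,\ell_3)\approx(-2.92,\,19.85,\,60.55)$ and $(g_1,g_2,g_3)\approx(6.416,\,2.021,\,1.161)$. Near $\tau=0.3$,
$$\Phi(\tau)\approx2.197\tanh(1.460\tau)+0.102\tanh(9.92\tau)+0.030.$$
Hence $T^*\approx0.286$ s, about 350 times the earlier guarantee. Every schedule with a smaller diameter is exponentially stabilizing, and periodic sampling at $T^*$ sustains an oscillation.

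## 5 Conclusion

We have studied the maximal sampling diameter of the observer-based backstepping controller of [1], for $q\ge\lambda/2\varepsilon$ and continuous measurement. It equals the first root of $\Phi=1$ whenever all modal gains $c_n$ are nonnegative, which includes $\lambda/\varepsilon\le25$. For $\lambda/\varepsilon\ge25$, it has order $\varepsilon/\lambda^2$ uniformly in $q$. Whether periodic sampling remains the worst case when some $c_n$ is negative is left open.
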